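# Generalized Label Shift Correction via Hidden Convexity of Kernel Discrepancy: Theory and Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized Label Shift (GLS) is corrected by learning a transformation that matches the class-conditional distributions of two domains. Existing theory explains why such a transformation is useful, but not why a non-convex optimizer should find one or keep any information while doing so. We answer both questions for linear encoders on fixed features, without a parametric model of the data. We prove that the kernel discrepancy is geodesically convex in the encoder exactly for dot-product kernels. For these kernels, suppose that deleting $r$ unknown directions removes the shift. Then ordinary gradient descent reaches discrepancy $\epsilon$ in $O(r/\epsilon)$ steps and moves the encoder by only $O(\sqrt r\log(1/\epsilon))$, in any dimension. Under a redundancy condition on the source, this also holds without target labels, and the class proportions are recovered. For kernels of degree $m$, the optimal trade-off between discrepancy and distortion is computable in polynomial time, and deleting at most $mr$ directions makes the discrepancy arbitrarily small. The factor $m$ is optimal under the Unique Games Conjecture.

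## 1 Introduction

Unsupervised domain adaptation transfers a predictor from a labeled source domain to an unlabeled target domain. Let $X$ be the covariate and $Y$ the label, and let superscripts $s,t$ denote the domains. Three models of the shift are in common use.

**(I)** Covariate shift keeps $P_{Y|X}$ fixed. The associated methods match the marginal laws of a representation $Z=G(X)$ [2], [3].

**(II)** Label shift keeps $P_{X|Y}$ fixed. It is corrected by estimating the class proportions and reweighting the source [4].

**(III)** GLS lets both $P_Y$ and $P_{X|Y}$ change, and asks for a transformation with $P^s_{Z|Y}=P^t_{Z|Y}$ [5], [6], [7]. Luo and Ren [1] model this transformation explicitly. They freeze a backbone and train a shallow map by batch gradient descent, minimizing a conditional kernel discrepancy (*transfer uncertainty*) while separating the classes (*decision uncertainty*). The class proportions are re-estimated at every step.

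Two challenges remain. First, the objective is non-convex. It is argued in [1] that the gradient stays nonzero until the conditional distributions agree, but positivity of a loss does not imply this. Second, a constant encoder has zero discrepancy. A useful guarantee must therefore also limit what the optimizer destroys.

In this work, we address both challenges for the encoder $G(x)=Wx$. The key observation is that $W$ acts linearly on the embedding space of a dot-product kernel. Our contributions are as follows.

- We characterize the kernels whose discrepancy is geodesically convex in $W$. They include the universal exponential kernel and exclude the Gaussian kernel (Theorem 1).
- We prove dimension-free global convergence of ordinary gradient descent. Its displacement is within a logarithmic factor of what exact invariance requires (Theorem 4).
- We extend the guarantee to the label-free alternation between weight estimation and alignment. The resulting target error bound has no conditional or label discrepancy term (Theorem 6).
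- We determine the complexity of three ways to retain information. Distortion can be minimized globally (Theorem 7). The number of deleted directions has approximation threshold $m$ (Theorem 9). Class separation cannot be approximated at all (Proposition 10).

The paper is theoretical and reports no experiments. All proofs are in the appendix.

## 2 Related Works

### 2.1 Dataset Shift Correction

**Conditional adaptation.** Linear transformations trained with the Maximum Mean Discrepancy (MMD) [8] appear in [3], [5], [6], where they are fitted by local search. The bounds in [7], [9], [10] control the target risk of a representation that has already been aligned.

**Provable algorithms.** Closed forms are known when the penalty is linear in the representation [11], [12]. Invariant subspaces can also be recovered from labeled environments in Gaussian latent models [13], [14]. Our guarantees cover all moments and arbitrary dependence between invariant and spurious features.

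### 2.2 Discrepancy Optimization

**Kernel discrepancies.** Convergence results for MMD descent mostly concern fitting a fixed target. They assume a condition along the trajectory or a gradient-dominance condition [15], [16], [17], or treat particular Gaussian families [18]. We prove a gradient inequality for an encoder shared by both domains.

**Geodesic convexity.** The log-convexity of norms along group orbits is due to Kempf and Ness [19], and its algorithmic theory is developed in [20]. Quadratic objectives for metric learning and adaptation have been treated geodesically in [21], [22]. The rounding in Theorem 9 is an analytic form of Derksen's comparison of G-stable rank with slice rank [23]. Its hardness part follows the analogy between isotropic subspaces and independent sets [24]. To our knowledge, the characterization in Theorem 1 and the guarantees in Theorems 4 and 6 are new.

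## 3 Theoretical Insight

### 3.1 A Unified View via Moment Tensors

Let $X\in\mathbb R^D$ be a fixed feature vector. Let $P^s_y,P^t_y$ be its class-conditional laws, and $p^t$ the target label distribution. For matrices, $\|\cdot\|$ is the operator norm, and a *contraction* has $\|W\|\le1$. Projections are orthogonal, and the *corank* of a projection is the dimension of its kernel. The transfer uncertainty of $W\in\mathbb R^{d\times D}$ is

$$\mathcal J(W)=\sum_y p^t_y\,\mathrm{MMD}_k^2(W_\#P^s_y,\,W_\#P^t_y).$$

A *dot-product kernel* is an everywhere convergent series

$$k(z,z')=\sum_{j\ge1}a_j\langle z,z'\rangle^j,\qquad a_j\ge0.$$

Adding a constant does not change the MMD. Examples are the polynomial kernels and the exponential kernel $e^{\langle z,z'\rangle/\sigma^2}$. We assume that $X$ is bounded, or that $k$ has finite degree $m$ and $X$ has finite $m$-th moments.

Put $\phi(x)=(\sqrt{a_j}\,x^{\otimes j})_{j\ge1}$ and $\Gamma(W)=\bigoplus_jW^{\otimes j}$, so that $\phi(Wx)=\Gamma(W)\phi(x)$. Let $\mu^s_y,\mu^t_y$ be the class means of $\phi(X)$. Then

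$$\mathcal J(W)=\|\Gamma(W)T\|^2,\qquad T=\big(\sqrt{p^t_y}\,(\mu^s_y-\mu^t_y)\big)_y, \tag{1}$$

where $\Gamma(W)$ acts on each entry. Write $T_j$ for the degree-$j$ part of $T$, and set $L(T)=4\sum_jj^2\|T_j\|^2$. If $\|X\|\le1$, then $L(T)\le16\sum_jj^2a_j$ in every dimension.

Our optimization results use only the form (1). Any objective $\sum_{a,b}A_{ab}k(Wx_a,Wx_b)$ with $A\succeq0$ has this form. This includes the estimator of [1] for any fixed labels or pseudo-labels.

### 3.2 Hidden Convexity

The objective depends on $W$ through the metric $W^\top W$. The curves $\tau\mapsto e^{\tau S}W$, with $S$ symmetric, trace the geodesics of the affine-invariant geometry on such metrics.

**Theorem 1 (Characterization).** *Let $k$ be a positive semidefinite kernel on $\bigcup_d\mathbb R^d$, continuous on each $\mathbb R^d$. The following are equivalent, where $P,P'$ range over finitely supported laws on every $\mathbb R^d$.*

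1. *For every symmetric $S$, the function $\tau\mapsto\mathrm{MMD}_k^2(e^{\tau S}_\#P,e^{\tau S}_\#P')$ is convex.*
2. *For every projection $\Pi$, $\mathrm{MMD}_k(\Pi_\#P,\Pi_\#P')\le\mathrm{MMD}_k(P,P')$.*
3. *The MMD of $k$ equals that of a dot-product kernel.*

*In this case the function in 1 is log-convex.*

The Gaussian kernel shows what can go wrong otherwise. Take $k=e^{-(z-z')^2/2}$ and one spurious feature with laws $N(0,1)$ and $N(b,1)$, where $b\neq0$. Then

$$\mathcal J(w)=2(1+2w^2)^{-1/2}(1-e^{-x}),\qquad x=\frac{b^2w^2}{2+4w^2}.$$

The derivative of $\log\mathcal J$ with respect to $w^2$ is $(1+2w^2)^{-1}\big[\frac{x}{(e^x-1)w^2}-1\big]$, which is negative for $w\ge1$. Gradient descent from $w=1$ therefore *amplifies* the spurious feature. The loss tends to zero, while the total variation between the domains never changes. From now on, $k$ is a dot-product kernel.

### 3.3 Learning Theory for Domain Adaptation

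Let $\tilde Z=WX+\sigma\xi$ with independent standard Gaussian noise $\xi$. For a label distribution $q$, let $P^q$ be the source reweighted to have label law $q$. The next lemma rests on a classical $\chi^2$ identity [25].

**Lemma 2.** *For $k=e^{\langle z,z'\rangle/\sigma^2}$ and compactly supported $P,P'$,*

$$\mathrm{TV}\big(P*N(0,\sigma^2I),\,P'*N(0,\sigma^2I)\big)\le\tfrac12\mathrm{MMD}_k(P,P').$$

*Consequently, every classifier on $\tilde Z$ has errors under $P^t$ and $P^{p^t}$ that differ by at most $\frac12\sqrt{\mathcal J(W)}$.*

For this kernel, a small objective therefore certifies transfer for any classifier on $\tilde Z$.

## 4 GLS Correction via Discrepancy Optimization

### 4.1 Global Convergence

For $1\le r\le D$, define

$$\delta_r=\min\{\mathcal J(Q): Q\text{ is a projection of corank }r\}.$$

This is the discrepancy left after the best deletion of $r$ directions. The algorithms below know neither $r$ nor the minimizing projection.

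**Lemma 3 (Gradient inequality).** *Let $W$ be a contraction and $Q$ a projection of corank $r\ge1$. Let $\Pi$ project onto $(W\ker Q)^\perp$. Then $\Pi W=\Pi WQ$, $\mathcal J(\Pi W)\le\mathcal J(Q)$, $\|(I-\Pi)W\|_F\le\sqrt r$, and*

$$\|\nabla\mathcal J(W)\|_F\ge\frac2{\sqrt r}\big(\mathcal J(W)-\mathcal J(\Pi W)\big).$$

Taking $Q=0$ shows that the gradient vanishes only where $\mathcal J=0$. For small $r$, the inequality also limits the length of the trajectory.

**Theorem 4 (Global convergence).** *Let $W_0$ be a contraction of any output dimension, let $0<\eta\le1/L(T)$, and iterate $W_{i+1}=W_i-\eta\nabla\mathcal J(W_i)$. Every $W_i$ is a contraction, and for $i\ge1$,*

$$\mathcal J(W_i)\le\min_{1\le r\le D}\Big\{\delta_r+\frac r{2\eta i}\Big\}.$$

*Let $0<\epsilon<\mathcal J(W_0)$, and let $N$ be the first index with $\mathcal J(W_N)\le\epsilon$. For every $r$ with $\delta_r\le\epsilon/2$,*

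$$N\le\Big\lceil\frac r{\eta\epsilon}\Big\rceil,\qquad \|W_N-W_0\|_F\le\sqrt r\,\log\frac{2\mathcal J(W_0)}\epsilon+\frac12. \tag{2}$$

The displacement in (2) is close to what exact invariance requires. Suppose $W_0=I$, and let $r$ be least with $\delta_r=0$. If $\mathcal J(W)=0$, the projection onto the row space of $W$ also has zero discrepancy. Thus $\dim\ker W\ge r$ and $\|W-I\|_F\ge\sqrt r$. Collapsing to $W=0$ would cost $\sqrt D$.

To measure discriminability, use the weighted inter-class discrepancy

$$\mathcal J_{\rm DU}(W)=\sum_{y,y'}p^t_yp^t_{y'}\|\Gamma(W)(\mu^s_y-\mu^s_{y'})\|^2.$$

**Corollary 5 (Discriminability).** *Let $\Delta$ be the displacement bound in (2), and let $\Sigma=\mathbb E[XX^\top]$ under $P^{p^t}$. Then $\mathbb E\|W_NX-W_0X\|^2\le\|\Sigma\|\Delta^2$. If $\|X\|\le1$, then also*

$$\Big|\sqrt{\mathcal J_{\rm DU}(W_N)}-\sqrt{\mathcal J_{\rm DU}(W_0)}\Big|\le\Delta\Big(2\|\Sigma\|\sum_jj^2a_j\Big)^{1/2}.$$

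For unit-norm features, $1/\|\Sigma\|$ is the effective dimension. Alignment costs little discriminability when this is much larger than $r\log^2(1/\epsilon)$.

### 4.2 Correction without Target Labels

Now only the target mean $\mu^t=\mathbb E^t\phi(X)$ is available. For $q$ in the probability simplex, define

$$\mathcal M(W,q)=\Big\|\Gamma(W)\Big(\mu^t-\sum_yq_y\mu^s_y\Big)\Big\|^2.$$

Starting from $W_0=I$, alternate a quadratic program for the weights with a gradient step:

$$q_i\in\arg\min_q\mathcal M(W_i,q),\qquad W_{i+1}=W_i-\eta\nabla_W\mathcal M(W_i,q_i). \tag{3}$$

Write $\mathcal M_i=\mathcal M(W_i,q_i)$, and take $0<\eta\le1/\max_qL(\mu^t-\sum_yq_y\mu^s_y)$.

Some assumption is needed here. If two classes differ only along a shifted direction, their target proportions cannot be identified. Let $\mathcal B_\rho$ be the set of $D\times D$ contractions with $\|W-I\|_F\le\rho$. For $0<\kappa\le1$, call the source *$(\kappa,\rho)$-redundant* if

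$$\Big\|\Gamma(W)\sum_yv_y\mu^s_y\Big\|\ge\kappa\Big\|\sum_yv_y\mu^s_y\Big\|\quad\text{for all }W\in\mathcal B_\rho\text{ and all }v\text{ with }\sum_yv_y=0.$$

This condition involves only the source. For example, take $k=\langle z,z'\rangle^2$ and $C_v=\sum_yv_y\mathbb E^s_y[XX^\top]$. Since $\|WC_vW^\top-C_v\|_F\le2\rho\|C_v\|$, the source is $(1/2,\rho)$-redundant whenever all contrasts satisfy $\|C_v\|_F\ge4\rho\|C_v\|$.

**Theorem 6 (Label-free correction).** *Let $0<\epsilon<\mathcal M_0$. Suppose that a projection $Q$ of corank $r\ge1$ satisfies $\mathcal M(Q,p^t)\le\epsilon/16$, and that the source is $(\kappa,\rho)$-redundant with*

$$\rho\ge\sqrt r\Big(1+\frac4{\kappa^2}\log\frac{\mathcal M_0}\epsilon\Big)+\frac12.$$

*Then the first index $N$ with $\mathcal M_N\le\epsilon$ satisfies*

$$N\le\Big\lceil\frac{8r}{\eta\kappa^4\epsilon}\Big\rceil,\qquad W_N\in\mathcal B_{\rho-\sqrt r},\qquad \Big\|\sum_y(q_{N,y}-p^t_y)\mu^s_y\Big\|\le\frac{5\sqrt\epsilon}{4\kappa}.$$

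*Suppose also that $k$ is the exponential kernel and $Q_\#P^s_y=Q_\#P^t_y$ whenever $p^t_y>0$. Put*

$$e_\rho=\sup_{W\in\mathcal B_\rho}\ \inf_h\ \max_y\ P^s_y\big(h(WX+\sigma\xi)\ne y\big).$$

*Then $\tilde Z=W_NX+\sigma\xi$ satisfies*

$$\mathrm{TV}\big(P^t_{\tilde ZY},\,P^{q_N}_{\tilde ZY}\big)\le2e_\rho+\tfrac12\sqrt\epsilon. \tag{4}$$

The quantity $e_\rho$ is a decision uncertainty of the source alone. Although (3) sees no target label, it aligns the *joint* distributions up to that uncertainty. In particular, the Bayes classifier of the reweighted source has target error at most $3e_\rho+\frac12\sqrt\epsilon$.

### 4.3 Optimal Trade-off

Convexity also allows comparison with every invertible encoder. If $W$ has singular values $\gamma_1,\dots,\gamma_D$, define its *distortion* by

$$\mathcal R(W)=\sum_a\log\frac{\gamma_a+\gamma_a^{-1}}2=\log\det(I+WW^\top)-\log|\det W|-D\log2.$$

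This is the S-divergence between $W^\top W$ and $I$ [26]. It vanishes exactly on isometries. For $\lambda,\epsilon>0$, consider

$$\mathcal L(W)=\log(\mathcal J(W)+\epsilon)+\lambda\mathcal R(W).$$

**Theorem 7 (Global optimality).** *The function $\mathcal L$ attains its minimum over invertible matrices, and every stationary point is a global minimizer. If $k$ has degree $m$, put $\Lambda=4m^2+\lambda D$ and $\ell=\log(1+\mathcal J(I)/\epsilon)$. Then the iteration*

$$W_0=I,\qquad W_{i+1}=\exp\!\big(-\nabla\mathcal L(W_i)W_i^\top/\Lambda\big)\,W_i \tag{5}$$

*satisfies $\mathcal L(W_i)-\min\mathcal L\le8D\Lambda(1+\ell/\lambda)^2/i$ for $i\ge1$.*

## 5 Model Analysis and Algorithm

### 5.1 Statistical Consistency

The encoder is trained on the same data that estimate its discrepancy, so the estimate must be accurate uniformly in $W$.

**Proposition 8.** *Suppose $\|X\|\le1$. Let $\hat{\mathcal J}$ be the plug-in estimate with the same class weights, based on $n^s_y$ and $n^t_y$ independent samples of class $y$. Then*

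$$\mathbb E\sup_{\|W\|\le1}\Big(\sqrt{\hat{\mathcal J}(W)}-\sqrt{\mathcal J(W)}\Big)^2\le\Big(\sum_ja_j\Big)\sum_yp^t_y\Big(\frac1{n^s_y}+\frac1{n^t_y}\Big).$$

Neither the input dimension nor the output dimension appears.

### 5.2 Complexity Analysis

We count gradient evaluations and matrix operations in real arithmetic.

**Theorem 9 (Minimum deletion).** *Let $k$ have degree $m$, let $\mathcal J(I)>0$, and let $r$ be least with $\delta_r=0$. For $0<\epsilon<1$, one can compute in $\mathrm{poly}(D,m,\log(1/\epsilon))$ operations a projection $\hat Q$ with*

$$\operatorname{corank}\hat Q\le mr,\qquad\mathcal J(\hat Q)\le\epsilon\,\mathcal J(I).$$

*For fixed $m\ge2$, assuming the Unique Games Conjecture, it is NP-hard to achieve this with a constant smaller than $m$ in place of $m$. This holds even when $1/\epsilon$ is polynomial in $D$.*

For Gaussian classes, a kernel with $a_1,a_2>0$ detects every conditional shift. Theorem 9 then gives the factor two for arbitrary means and covariances.

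The pairwise criterion of [1] behaves differently.

**Proposition 10.** *For Gaussian classes, it is NP-hard to distinguish the following cases:*

- *some conditionally invariant contraction retains $99\%$ of every squared distance between class means;*
- *the only conditionally invariant linear encoder is zero.*

Thus, unless P = NP, maximizing class separation under exact invariance admits no approximation factor. This explains why our guarantees are stated in terms of displacement and deleted directions.

### 5.3 Algorithm

The tensors in (1) are never formed. Write $k=f(\langle\cdot,\cdot\rangle)$. The gradient of the empirical objective is $2W\sum_{a,b}A_{ab}f'(x_a^\top W^\top Wx_b)\,x_ax_b^\top$, which costs $O(n^2D+nD^2+D^3)$ for $n$ samples and $d\le D$.

**Algorithm 1: Label-free GLS correction.**

1. Set $W=I$.
2. Minimize the empirical $\mathcal M(W,q)$ over the simplex.
3. If its value is at most $\epsilon$, go to step 5.
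4. Set $W\leftarrow W-\eta\nabla_W\mathcal M(W,q)$ and return to step 2.
5. Train a classifier on $WX+\sigma\xi$ using the source with class proportions $q$.

The first part of Theorem 6 allows approximate invariance, so it also applies to empirical distributions.

## 6 Conclusion

For dot-product kernels, conditional alignment of a linear encoder has a hidden convex structure, and no other kernels have it. Gradient descent reaches any prescribed accuracy while changing the encoder by an amount governed by the rank of the shift. With redundant source features, it also corrects label shift without target labels.

These guarantees concern one linear layer on fixed features. Training the backbone jointly, and weakening the redundancy condition, remain open.

## Appendix: Proofs

### A. Auxiliary Lemmas

Our standing assumption gives $\sum_jR^j\|T_j\|^2<\infty$ for every $R$. This justifies all termwise differentiation below.

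**Lemma A1.** *Let $\mathcal J$ have the form (1).*

(a) *If $\|A\|\le1$, then $\mathcal J(AW)\le\mathcal J(W)$. Equality holds for orthogonal $A$.*

(b) *For symmetric $S$,*

$$\mathcal J(e^{\tau S}W)=\sum_\alpha b_\alpha e^{2\tau\omega_\alpha},\qquad b_\alpha\ge0,$$

*where a term of degree $j$ has $\omega_\alpha$ equal to a sum of $j$ eigenvalues of $S$. If $S=I-\Pi$ for a projection $\Pi$, the $\omega_\alpha$ are nonnegative integers and $\sum_{\omega_\alpha=0}b_\alpha=\mathcal J(\Pi W)$.*

(c) *Let $\|W\|\le1$, $0<\eta\le1/L(T)$ and $W'=W-\eta\nabla\mathcal J(W)$. Then*

$$\|W'\|\le1,\qquad\|W'-W\|_F\le\tfrac12,\qquad\mathcal J(W')\le\mathcal J(W)-\tfrac\eta2\|\nabla\mathcal J(W)\|_F^2.$$

*Proof.* (a) We have $\Gamma(AW)=\Gamma(A)\Gamma(W)$ and $\|A^{\otimes j}\|=\|A\|^j$. For orthogonal $A$, the operator $\Gamma(A)$ is an isometry.

(b) Expand $\Gamma(W)T$ in tensor products of an orthonormal eigenbasis of $S$, and let $b_\alpha$ be the squared coefficients. When $S=I-\Pi$, the basis tensors with $\omega_\alpha=0$ are those whose factors all lie in the range of $\Pi$.

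(c) With $M=W^\top W$, we have $\mathcal J=\sum_j\langle T_j,M^{\otimes j}T_j\rangle$. Let $H/2$ be its symmetric gradient in $M$, so that $\nabla\mathcal J(W)=WH$.

The derivative in a direction $E\succeq0$ is a sum of quadratic forms of tensor products of positive semidefinite matrices. Since $\|M\|\le1$, it lies between $0$ and $\|E\|\sum_jj\|T_j\|^2$. Hence $H\succeq0$, and taking $E=I$ gives $\operatorname{tr}H\le L(T)/2$. It follows that $W'=W(I-\eta H)$ is a contraction and $\|W'-W\|_F\le\eta\operatorname{tr}H\le1/2$.

Along a segment of contractions with direction $E$, the term $\|W^{\otimes j}T_j\|^2$ is multilinear in $2j$ affine factors. Its second derivative is at most $2j(2j-1)\|E\|^2\|T_j\|^2$. Summing gives the bound $L(T)\|E\|_F^2$, and Taylor's formula gives the descent inequality. ∎

The next lemma is the usual discrete Łojasiewicz argument [27].

**Lemma A2.** *Let $n\ge1$ and $g_0,\dots,g_n>0$. Suppose that for $i<n$,*

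$$g_{i+1}\le g_i-\tfrac\eta2G_i^2,\qquad G_i\ge g_i/B.$$

*Then $g_n\le2B^2/(\eta n)$ and $\sum_{i<n}\eta G_i\le2B\log(g_0/g_n)$.*

*Proof.* We have

$$\frac1{g_{i+1}}-\frac1{g_i}\ge\frac{g_i-g_{i+1}}{g_i^2}\ge\frac\eta{2B^2},\qquad \eta G_i\le\frac{2(g_i-g_{i+1})}{G_i}\le2B\log\frac{g_i}{g_{i+1}}.$$

Sum both inequalities. ∎

### B. Proof of Theorem 1

**3 ⇒ 1.** By Lemma A1(b), the function is a nonnegative sum of exponentials. It is therefore log-convex, and hence convex.

**1 ⇒ 2.** Take $S=\Pi-I$. By continuity of $k$, the convex function tends to $\mathrm{MMD}_k^2(\Pi_\#P,\Pi_\#P')$ as $\tau\to\infty$. A convex function with a finite limit at $+\infty$ is nonincreasing.

**2 ⇒ 3.** Let $\varphi$ be a feature map of $k$. Put $\psi(z)=\varphi(z)-\varphi(0)$ and $k_0(z,z')=\langle\psi(z),\psi(z')\rangle$. The kernels $k$ and $k_0$ have the same MMD.

Fix $d\ge2$. Every finite combination $\sum_ac_a\psi(z_a)$ is a multiple of a difference of two mean embeddings. Since $\Pi0=0$, statement 2 gives

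$$\Big\|\sum_ac_a\psi(\Pi z_a)\Big\|\le\Big\|\sum_ac_a\psi(z_a)\Big\|.$$

Thus $\psi(z)\mapsto\psi(\Pi z)$ extends to an idempotent linear contraction of the closed span of $\psi(\mathbb R^d)$. Such a map is an orthogonal projection, so it is self-adjoint:

$$k_0(\Pi z,z')=k_0(z,\Pi z').$$

For $z\ne0$, let $\Pi$ project onto the line through $z$. Then $k_0(z,z')=k_0(z,\Pi z')$, so $k_0(z,z')=f_z(\langle z,z'\rangle)$ for some function $f_z$ with $f_z(0)=0$.

Let $z,w$ be linearly independent and let $x\ne0$. Choose $u$ with $\langle z,u\rangle=\langle w,u\rangle=x$. Symmetry of $k_0$ gives $f_z(x)=f_u(x)=f_w(x)$. Dependent pairs can be compared through a third vector. Hence $k_0=f(\langle\cdot,\cdot\rangle)$ for one continuous function $f$, in all dimensions.

Schoenberg's theorem [28] states that if $g$ is continuous and $g(\langle u,v\rangle)$ is positive semidefinite on unit spheres of every dimension, then $g$ is a power series with nonnegative coefficients on $[-1,1]$. Apply it to $g(x)=f(R^2x)$ for every $R>0$. The resulting expansions of $f$ agree by uniqueness, and $f(0)=0$. ∎

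### C. Proofs of Lemma 2, Lemma 3, Theorem 4 and Corollary 5

**Lemma 2.** Let $g$ be the density of $N(0,\sigma^2I)$, and let $p,p'$ be the smoothed densities. Completing the square gives

$$\int\frac{g(x-z)g(x-z')}{g(x)}\,dx=e^{\langle z,z'\rangle/\sigma^2}.$$

Hence $\int(p-p')^2/g=\mathrm{MMD}_k^2(P,P')$. Cauchy–Schwarz bounds $\int|p-p'|$ by the square root of this quantity. The last claim follows by averaging over classes and applying Jensen's inequality. ∎

**Lemma 3.** By definition, $\Pi W$ vanishes on $\ker Q$, so $\Pi W=\Pi WQ$. Lemma A1(a) gives $\mathcal J(\Pi W)\le\mathcal J(Q)$. The contraction $(I-\Pi)W$ has rank at most $r$, so its Frobenius norm is at most $\sqrt r$.

Differentiate Lemma A1(b) at $\tau=0$ with $S=I-\Pi$:

$$\langle\nabla\mathcal J(W),(I-\Pi)W\rangle=2\sum_\alpha b_\alpha\omega_\alpha\ge2\sum_{\omega_\alpha\ge1}b_\alpha=2\big(\mathcal J(W)-\mathcal J(\Pi W)\big).$$

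Cauchy–Schwarz completes the proof. ∎

**Theorem 4.** By Lemma A1(c), all iterates are contractions and the loss is nonincreasing. Fix $r$, and put $g_i=\mathcal J(W_i)-\delta_r$ and $G_i=\|\nabla\mathcal J(W_i)\|_F$. Lemma 3 gives $G_i\ge2g_i/\sqrt r$. Whenever $g_n>0$, Lemma A2 with $B=\sqrt r/2$ yields

$$g_n\le\frac r{2\eta n},\qquad\|W_n-W_0\|_F\le\sqrt r\log\frac{g_0}{g_n}.$$

The first inequality proves the rate. If $\delta_r\le\epsilon/2$, it also gives the bound on $N$.

Since $g_{N-1}>\epsilon/2$, the second inequality bounds the displacement up to index $N-1$ by $\sqrt r\log(2\mathcal J(W_0)/\epsilon)$. The last step has length at most $1/2$. ∎

**Corollary 5.** With $E=W_N-W_0$, we have $\mathbb E\|EX\|^2=\operatorname{tr}(E\Sigma E^\top)\le\|\Sigma\|\Delta^2$. On the unit ball, $\|z^{\otimes j}-z'^{\otimes j}\|\le j\|z-z'\|$. Jensen's inequality therefore gives

$$\sum_yp^t_y\|(\Gamma(W_N)-\Gamma(W_0))\mu^s_y\|^2\le\|\Sigma\|\Delta^2\sum_jj^2a_j.$$

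Finally, $(\sum_{y,y'}p^t_yp^t_{y'}\|u_y-u_{y'}\|^2)^{1/2}$ is a seminorm of $(u_y)$, bounded by $(2\sum_yp^t_y\|u_y\|^2)^{1/2}$. ∎

### D. Proof of Theorem 6

Put $G_i=\|\nabla_W\mathcal M(W_i,q_i)\|_F$. For fixed $q$, the function $\mathcal M(\cdot,q)$ has the form (1). Lemma A1(c) and minimization over $q$ show that all iterates are contractions and

$$\mathcal M_{i+1}\le\mathcal M_i-\tfrac\eta2G_i^2.$$

**Step 1: gradient inequality.** Suppose $W_i\in\mathcal B_{\rho-\sqrt r}$. Let $\Pi$ be the projection of Lemma 3 for $W_i$ and $Q$. Then $\Pi W_i\in\mathcal B_\rho$. The operator $\mathsf P=\Gamma(\Pi)$ is an orthogonal projection; write $\mathsf P^\perp=I-\mathsf P$. Define

$$V=\Gamma(W_i)\Big(\mu^t-\sum_yq_{i,y}\mu^s_y\Big),\qquad V^*=\Gamma(W_i)\Big(\mu^t-\sum_yp^t_y\mu^s_y\Big),\qquad U=V-V^*.$$

We use three facts.

- Lemma 3 gives $\|\mathsf PV^*\|\le\sqrt\epsilon/4$.
- Optimality of $q_i$ over the simplex, which contains $p^t$, gives $\langle V,U\rangle\le0$.
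- Redundancy and Lemma A1(a) give

$$\|\mathsf PU\|\ge\kappa\Big\|\sum_y(q_{i,y}-p^t_y)\mu^s_y\Big\|\ge\kappa\|U\|. \tag{6}$$

Put $b=\|\mathsf P^\perp V\|$ and $\zeta=\sqrt{1-\kappa^2}/\kappa$. By (6), $\|\mathsf P^\perp U\|\le\zeta\|\mathsf PU\|$. Therefore

$$\|\mathsf PU\|^2-\tfrac{\sqrt\epsilon}4\|\mathsf PU\|\le\langle\mathsf PV,\mathsf PU\rangle\le-\langle\mathsf P^\perp V,\mathsf P^\perp U\rangle\le\zeta b\|\mathsf PU\|.$$

Hence $\|\mathsf PU\|\le\zeta b+\sqrt\epsilon/4$, and so $\|\mathsf PV\|\le\zeta b+\sqrt\epsilon/2$. It follows that

$$\sqrt{\mathcal M_i}=\sqrt{\|\mathsf PV\|^2+b^2}\le b\sqrt{1+\zeta^2}+\tfrac{\sqrt\epsilon}2=\frac b\kappa+\frac{\sqrt\epsilon}2.$$

If $\mathcal M_i>\epsilon$, then $b^2\ge\kappa^2\mathcal M_i/4$. Since $b^2=\mathcal M(W_i,q_i)-\mathcal M(\Pi W_i,q_i)$, Lemma 3 gives

$$G_i\ge\frac{2b^2}{\sqrt r}\ge\frac{\kappa^2\mathcal M_i}{2\sqrt r}. \tag{7}$$

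**Step 2: the iterates stay in the ball.** Inequality (7) holds at $i=0$. Suppose it holds for all $i<n$ and that $\mathcal M_n>\epsilon$. Lemma A2 with $B=2\sqrt r/\kappa^2$ gives

$$\mathcal M_n\le\frac{8r}{\eta\kappa^4n},\qquad\|W_n-I\|_F\le\frac{4\sqrt r}{\kappa^2}\log\frac{\mathcal M_0}\epsilon\le\rho-\sqrt r-\frac12.$$

Thus (7) also holds at $n$. Induction proves the bound on $N$. The last step has length at most $1/2$, so $W_N\in\mathcal B_{\rho-\sqrt r}$.

At index $N$, we have $\|\mathsf PU\|\le\|V\|+\|\mathsf PV^*\|\le\frac54\sqrt\epsilon$. Together with (6), this proves the bound on the weights.

**Step 3: joint alignment.** Use the projection $\Pi$ at index $N$, and put $W'=\Pi W_N=\Pi W_NQ\in\mathcal B_\rho$. Fix $e>e_\rho$, and choose $h$ whose source error on $W'X+\sigma\xi$ is at most $e$ in every class. Since $W'$ factors through $Q$, the same holds in every class present in the target.

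For an independent standard Gaussian vector $\xi'$, define

$$\hat Y=h\big(\Pi\tilde Z+\sigma(I-\Pi)\xi'\big).$$

Given $X$, the argument of $h$ has the law of $W'X+\sigma\xi$. Hence $\Pr(\hat Y\ne Y)\le e$ under both $P^t$ and $P^{q_N}$.

The variable $\hat Y$ is generated from $\tilde Z$ by the same randomized map in both domains. By Lemma 2, the two laws of $(\tilde Z,\hat Y)$ are within $\frac12\sqrt{\mathcal M_N}$ in total variation. Replacing $\hat Y$ by $Y$ costs at most $e$ on each side. Letting $e\downarrow e_\rho$ proves (4). ∎

### E. Proof of Theorem 7

Fix a symmetric $S$ with eigenvalues $\theta_a$. In its eigenbasis, expansion by principal minors gives

$$\det(I+e^{\tau S}WW^\top e^{\tau S})=\sum_{A\subseteq\{1,\dots,D\}}\det\big((WW^\top)_{AA}\big)\,e^{2\tau\sum_{a\in A}\theta_a}.$$

The coefficients are nonnegative. The second derivative of the logarithm of such a sum is a variance of its exponents. Here the exponents lie in an interval of length $2\sum_a|\theta_a|$, so the variance is at most $D\|S\|_F^2$.

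By Lemma A1(b), the same argument applies to $\log(\mathcal J+\epsilon)$. For degree $m$, its variance is at most $4m^2\|S\|^2$. The term $\log|\det(e^{\tau S}W)|$ is affine in $\tau$. Thus $\tau\mapsto\mathcal L(e^{\tau S}W)$ is convex, and for degree $m$ its second derivative is at most $\Lambda\|S\|_F^2$.

Since $\mathcal L(OW)=\mathcal L(W)$ for orthogonal $O$, the matrix $\mathcal G(W)=\nabla\mathcal L(W)W^\top$ is symmetric. For invertible $W^*$, write the polar decomposition $W^*W^{-1}=Oe^S$. Convexity gives

$$\mathcal L(W^*)=\mathcal L(e^SW)\ge\mathcal L(W)+\langle\mathcal G(W),S\rangle. \tag{8}$$

Hence every stationary point is a global minimizer.

On the set $\{\mathcal L\le\mathcal L(I)\}$, we have $\mathcal R\le\ell/\lambda$. Each singular value there satisfies $|\log\gamma_a|\le1+\ell/\lambda$. The set is therefore compact and contains a minimizer $W^*$. For $W$ in this set, the matrix $S$ in (8) satisfies

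$$\|S\|_F\le B:=2\sqrt D\,(1+\ell/\lambda).$$

Step (5) lowers $\mathcal L$ by at least $\|\mathcal G(W_i)\|_F^2/(2\Lambda)$, so the iterates stay in the set. By (8), $\|\mathcal G(W_i)\|_F\ge(\mathcal L(W_i)-\min\mathcal L)/B$. Lemma A2 with $\eta=1/\Lambda$ proves the rate. ∎

### F. Proof of Proposition 8

Let $\hat T$ be the empirical version of $T$. For every contraction $W$,

$$\big|\|\Gamma(W)\hat T\|-\|\Gamma(W)T\|\big|\le\|\hat T-T\|.$$

Each entry of $\hat T-T$ is a weighted difference of independent centered sample means. Since $\|\phi(X)\|^2\le\sum_ja_j$, summing their variances proves the bound. ∎

### G. Proof of Theorem 9

**Algorithm.** Normalize $\mathcal J(I)=1$, and set

$$\theta=\frac1{4mD},\qquad u=12m^2D^2\Big(1+\log\frac1\epsilon\Big),\qquad v=\frac{(1-\theta)u}m,\qquad\lambda=\frac\theta D.$$

Apply Theorem 7 to $\mathcal L=\log(\mathcal J+e^{-2u})+\lambda\mathcal R$, and find $W$ within $1-\log2$ of its minimum. This takes polynomially many steps. Let $\hat Q$ project onto the right singular vectors of $W$ whose singular values are at least $e^{-v}$.

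Choose $Q$ of corank $r$ with $\mathcal J(Q)=0$, and put $W^*=Q+e^{-u}(I-Q)$. Lemma A1(b) gives $\mathcal J(W^*)\le e^{-2u}$, and $\mathcal R(W^*)\le ru$. Therefore $\mathcal L(W)\le-2u+1+\lambda ru$, which implies

$$\mathcal R(W)\le ru+4mD^2,\qquad\mathcal J(W)\le e^{-2u+1+\theta u}. \tag{9}$$

The matrix $e^{-v}\hat QW^{-1}$ is a contraction. Since $k$ has degree $m$, Lemma A1(a) gives

$$\mathcal J(\hat Q)\le e^{2mv}\mathcal J(W)\le e^{1-\theta u}\le\epsilon.$$

Each deleted singular value contributes at least $v-\log2>0$ to $\mathcal R(W)$. Also $\theta(mr+1)\le1/2$. If $mr+1$ directions were deleted, then

$$\mathcal R(W)\ge(mr+1)(v-\log2)\ge ru+\frac u{2m}-(mr+1)\log2>ru+4mD^2,$$

contradicting (9).

**Hardness.** Assuming the Unique Games Conjecture, approximating vertex cover in $m$-uniform hypergraphs within any constant below $m$ is NP-hard [29].

Given such a hypergraph on $\{1,\dots,D\}$ with edge set $\mathcal E$, create one equally weighted class for each edge $E$. Coordinates outside $E$ are zero. On $E$, the source is uniform on $\{\pm1\}^E$, and the target is uniform subject to $\prod_{a\in E}x_a=1$. Deleting the coordinates of a vertex cover makes every pair of conditional laws equal. Hence $r$ is at most the minimum cover size.

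Among monomials of degree at most $m$, only $\prod_{a\in E}x_a$ distinguishes the two laws of class $E$. For any projection $\hat Q$, it follows that

$$\frac{\mathcal J(\hat Q)}{\mathcal J(I)}=\frac1{|\mathcal E|}\sum_{E\in\mathcal E}\operatorname{per}(\hat Q_{EE})\ge\frac1{|\mathcal E|}\sum_{E\in\mathcal E}\prod_{a\in E}\hat Q_{aa}.$$

Here we used Marcus's inequality: the permanent of a positive semidefinite matrix is at least the product of its diagonal entries [30].

Take $\epsilon=\frac12(2D)^{-m}/|\mathcal E|$. If the ratio is at most $\epsilon$, then $C=\{a:\hat Q_{aa}<1/(2D)\}$ meets every edge. Moreover,

$$\operatorname{corank}\hat Q=\sum_a(1-\hat Q_{aa})\ge|C|-\tfrac12.$$

By integrality, $|C|\le\operatorname{corank}\hat Q$. A better approximation factor would therefore give the same factor for vertex cover. ∎

### H. Proof of Proposition 10

We reduce from PARTITION, which asks whether positive integers $b_1,\dots,b_n$ admit signs with $\sum_a\pm b_a=0$ [31].

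Work in $\mathbb R^{n+1}$ with basis $e_0,\dots,e_n$. Put $b=\sum_{a\ge1}b_ae_a$ and $\alpha=1/(10n)$, and define

$$C_0=\frac{bb^\top}{\|b\|^2},\qquad C_a=e_ae_a^\top-\alpha^2e_0e_0^\top\quad(1\le a\le n).$$

For $y=0,\dots,n$, let $P^s_y=N(ye_0,2I)$ and $P^t_y=N(ye_0,2I+C_y)$.

An encoder is conditionally invariant exactly when $WC_yW^\top=0$ for all $y$. Every row $w$ must then satisfy $w_a=\pm\alpha w_0$ and $\langle b,w\rangle=0$. A nonzero such row exists exactly when the instance has a solution.

In that case, normalize $w$ and take $W=w^\top$. This invariant contraction multiplies every squared distance between class means by $w_0^2=1/(1+n\alpha^2)\ge0.99$. ∎
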